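\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\rB}{\mathscr B}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Nsw}{N_{\mathrm{switch}}}

\title{A Short Proof for Sequential Decision-Making\\ under Adaptivity Constraints}
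\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiong, Wang and Yang showed that a lazy optimistic algorithm learns any Eluder-Condition class with $\widetilde\cO(\sqrt K)$ regret and $\cO(dH\log K)$ policy switches. We give a shorter proof, for the same algorithm and with explicit constants. It rests on one inequality: the statistic $\Delta$ monitored by the algorithm and the true cumulative squared error $S$ satisfy $|\Delta-S|\le (S+\beta)/3$, where $\beta$ is the confidence radius. The only outside result we use is Hoeffding's lemma. The same inequality proves their batch learning theorem in one paragraph and saves a factor $\log K$. We also specify the norm in their covering number, and show by example that the theorem fails under the weaker reading of it.
\end{abstract}

\section{Introduction}

Deploying a policy is often more expensive than running it, so one would like reinforcement learning (RL) algorithms that seldom change their policy. Under the \emph{rare policy switch} constraint the learner picks the times of change as it goes. Under the \emph{batch learning} constraint it must announce them in advance.

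\citet{xiong2024} treat both constraints under general function approximation, through a structural assumption that they call the Eluder-Condition (EC) class. Their main theorem concerns a natural algorithm: keep an optimistic hypothesis until its excess empirical loss reaches $5\beta$, then replace it by the most optimistic hypothesis whose excess loss is at most $\beta$. The analysis is much longer than this description. It uses three concentration lemmas based on Freedman's inequality, needs concentration on arbitrary intervals of episodes, and converts repeatedly between two versions of the excess loss. We therefore ask:

\begin{center}
\textbf{Do the regret and the switching cost both follow from one elementary estimate?}
\end{center}

They do. Expanding a square shows that the excess empirical loss $\Delta$ differs from the true cumulative squared error $S$ only through cross terms that are linear in the noise. Hoeffding's lemma bounds these terms on both sides at once, and gives
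\begin{equation}\label{eq:intro}
|\Delta-S|\le (S+\beta)/3 .
\end{equation}
Hence a hypothesis is adopted with $S\le2\beta$, is used only while $S\le8\beta$, and is dropped with $S\ge3\beta$ at some step. By the second fact and the eluder condition, the total squared error at each step is $\cO(d\beta\log K)$. By the other two, every switch spends at least $\beta$ of one of these $H$ totals. Table~\ref{table:comparison} compares the two proofs.

\begin{table}[t]
\centering\small
\caption{Ingredients of the original proof and of the proof given here.}
\label{table:comparison}
\begin{tabular}{lcc}
\toprule
 & \citet{xiong2024} & This paper\\
\midrule
Concentration lemmas & three & one\\
Martingale bounds & Freedman and Azuma--Hoeffding & Hoeffding\\
Second-moment estimate & needed & not needed\\
Windows of episodes & all intervals $[a,b]$ & prefixes $[1,k]$\\
Dyadic classes of batches & needed & not needed\\
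Price of using $B$ batches & $\kappa dH(K/B)(\log K)^2$ & $\kappa dH(K/B)\log K$\\
\bottomrule
\end{tabular}
\end{table}

The contributions are as follows.

$\bullet$ We prove the rare policy switch theorem of \citet{xiong2024} for their algorithm and thresholds, for vector-valued losses and infinite classes, in MDPs and in zero-sum Markov games (Theorem~\ref{thm:main}). The whole proof is \S\ref{app:main} and \S\ref{app:lemma}.

$\bullet$ From the same estimate we derive their batch learning theorem with a smaller logarithmic factor (Theorem~\ref{thm:batch}).

$\bullet$ We settle one point in the statement. If the loss depends on the hypothesis that collected the data, the cover must be uniform in that hypothesis. The original proof uses this tacitly, and without it the theorem is false (\S\ref{app:cover}).

\medskip
\noindent\textbf{Related Works.} Our treatment of the cross terms comes from the least-squares analysis of \citet{russo2013}. Charging switches to the eluder bound is the idea of \citet{xiong2024}. Further credits are in \S\ref{app:related}.

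\section{Preliminaries}

\paragraph{Episodic MDP}
The learner plays $K\ge2$ episodes of a Markov decision process (MDP) $M$ with horizon $H$, transition kernels $\PP_h$ and fixed initial state $s_1$. Write $\eta_h=(s_h,a_h)$ and $\zeta_h=s_{h+1}$, so that $\zeta_h\sim\PP_h(\cdot\mid\eta_h)$ given the past. A superscript $k$ marks the episode. The expected return of a policy $\pi$ is $V_1^\pi(s_1)$, and the optimal value is $V_1^*(s_1)$.

The notation also covers zero-sum Markov games. There $\eta_h$ includes the opponent's action and $V_1^*(s_1)$ is the value of the game. The policy $\pi^k$ is then the pair formed by the learner's policy and the policy that the opponent picks before episode $k$. No step of our proofs distinguishes the two settings.

\paragraph{Function Approximation}
The learner has hypothesis classes $\cF\subseteq\cG$, whose members may be action-value functions or models. Each $f\in\cF$ determines value functions $Q_{h,f},V_{h,f}$ and a policy $\pi_f$ for the learner that is optimal according to $f$.

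\begin{assumption}[Realizability]\label{assum:real}
Some $f^*\in\cF$ has $Q_{h,f^*}=Q_h^*$ and $V_{h,f^*}=V_h^*$ for every $h\in[H]$.
\end{assumption}

\paragraph{Learning Goal}
The regret is $\Reg(K)=\sum_{k=1}^K\bigl(V_1^*(s_1)-V_1^{\pi^k}(s_1)\bigr)$. The switching cost $\Nsw(K)$ counts the episodes $k\in[K]$ after which the learner changes its own policy.

\section{Eluder-Condition Class}

We recall the assumptions of \citet{xiong2024}. A \emph{loss} is a vector-valued function $\ell_{h,f'}(\zeta,\eta,f,g)$, defined for $f',f\in\cF$ and $g\in\cG$, whose Euclidean norm $\|\cdot\|$ is at most $R$. The index $f'$ is the hypothesis under which the sample was collected. The standard example is $Q_{h,g}(\eta)-r_h(\eta)-V_{h+1,f}(\zeta)$, where $r_h$ is the reward. Put
\[
\bar\ell_{h,f'}(\eta,f,g)=\EE_{\zeta\sim\PP_h(\cdot\mid\eta)}\,\ell_{h,f'}(\zeta,\eta,f,g).
\]

\begin{definition}[$\ell_2$-type EC Class]\label{def:ec}
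Let $d\ge1$ and $D=C_0\,d\log K$, where $C_0$ is the constant hidden in the $\cO(\cdot)$ of the original definition. Under Assumption~\ref{assum:real}, the tuple $(M,\cF,\cG,\ell,d,\kappa)$ is an \emph{EC class} if it has two properties.

(i) (Eluder condition) For all $h\in[H]$, all $\gamma\ge R^2$ and all sequences $(f^k,\eta^k)_{k\in[K]}$,
\[
\max_{k\in[K]}\ \sum_{i<k}\|\bar\ell_{h,f^i}(\eta^i,f^k,f^k)\|^2\le\gamma
\quad\Longrightarrow\quad
\sum_{k=1}^K\|\bar\ell_{h,f^k}(\eta^k,f^k,f^k)\|^2\le D\gamma .
\]

(ii) ($\kappa$-Dominance) If the learner follows $\pi_{f^k}$ in episode $k$, then with probability at least $1-\delta$,
\[
\sum_{k=1}^K\bigl(V_{1,f^k}(s_1)-V_1^{\pi^k}(s_1)\bigr)
\le\kappa\sum_{k=1}^K\sum_{h=1}^H\EE_{\eta_h\sim\pi^k}\|\bar\ell_{h,f^k}(\eta_h,f^k,f^k)\| .
\]
\end{definition}

The original definition asks for both conclusions at every $k\le K$; we need only $k=K$. The level $\delta$ is not a parameter of the class, and we use (ii) at level $\delta/2$. If (ii) is granted only at one fixed level, add that level to the failure probability of the regret bounds.

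\begin{definition}[Decomposable Loss Function, \citealp{chen2022}]\label{def:dlf}
The loss is \emph{decomposable} if some map $\cT:\cF\to\cG$ with $\cT f^*=f^*$ satisfies, for all values of the arguments,
\begin{equation}\label{eq:dlf}
\ell_{h,f'}(\zeta,\eta,f,g)=\bar\ell_{h,f'}(\eta,f,g)+\ell_{h,f'}(\zeta,\eta,f,\cT f).
\end{equation}
\end{definition}

Thus the noise in the loss does not depend on $g$. Taking $g=\cT f$ in \eqref{eq:dlf} gives
\begin{equation}\label{eq:zero}
\bar\ell_{h,f'}(\eta,f,\cT f)=0,\qquad\text{and in particular}\qquad\bar\ell_{h,f'}(\eta,f^*,f^*)=0 .
\end{equation}

\section{Rare Policy Switch Problem}

Let $f^i$ be the hypothesis used in episode $i$. The empirical loss and the excess loss after $k$ episodes are
\[
L_h^k(f,g)=\sum_{i\le k}\|\ell_{h,f^i}(\zeta_h^i,\eta_h^i,f,g)\|^2,
\qquad
\Delta_h^k(f)=L_h^k(f,f)-\inf_{g\in\cG}L_h^k(f,g).
\]
Algorithm~\ref{alg} is the algorithm of \citet{xiong2024} in this notation. As in their analysis, the maximum is assumed to be attained, and an unchanged confidence set returns the same maximizer. If the set is ever empty, the learner keeps its hypothesis.

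\begin{algorithm}[ht]
\caption{$\ell_2$-EC-RS \citep{xiong2024}}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\rB^0=\cF$.
\FOR{$k=1,\dots,K$}
\STATE Choose $f^k\in\arg\max_{f\in\rB^{k-1}}V_{1,f}(s_1)$, play $\pi_{f^k}$, and record $(\eta_h^k,\zeta_h^k)_{h\in[H]}$.
\IF{$\Delta_h^k(f^k)\ge5\beta$ for some $h\in[H]$}
\STATE \emph{Update:} $\rB^k=\{f\in\cF:\Delta_h^k(f)\le\beta\text{ for all }h\in[H]\}$.
\ELSE
\STATE $\rB^k=\rB^{k-1}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $(M,\cF,\cG,\ell,d,\kappa)$ be an EC class with a decomposable loss, and let $\delta\in(0,1)$. Put $\iota=\log(HK^2\cN_\cL(1/K)/\delta)$, where $\cN_\cL$ is the covering number of the loss class (Definition~\ref{def:cover}), and let $\beta=c(R^2\iota+R)$ with $c\ge72$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\begin{align*}
\Reg(K)&\le\kappa H\bigl(1+\sqrt{8D}\bigr)\sqrt{\beta K}=\cO\bigl(\kappa H\sqrt{d\beta K\log K}\bigr),\\
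\Nsw(K)&\le8HD=\cO(dH\log K).
\end{align*}
\end{theorem}

The proof is in \S\ref{app:main}. It bounds the number of updates, and so also the number of times the maximization has to be redone.

\medskip
\noindent\textbf{Comparison with Previous Proofs}
The original proof works with the auxiliary quantity $L(f,f)-L(f,\cT f)$. One lemma relates it to $\Delta$, and two more pass upper and lower bounds on it to the true error. To count switches, the proof subtracts this noisy quantity at two update times, and must then apply concentration to the random interval between them.

We reverse the order: we first pass from $\Delta$ to the true error, and then subtract. The true error is a sum of nonnegative terms, and its increments are exactly what the eluder condition bounds. No estimate on intervals is needed, and $\cT$ plays no part in the count. Freedman's inequality is also unnecessary, because the \emph{range} of each cross term already scales with the true error of that sample.

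\section{Batch Learning Problem}

The batch algorithm of \citet{xiong2024} is Algorithm~\ref{alg} with the test removed. Updates take place on a grid fixed in advance.

\begin{theorem}\label{thm:batch}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that every batch of the grid has at most $n$ episodes. With probability at least $1-\delta$,
\[
\Reg(K)\le\kappa H\bigl(1+\sqrt{3D}\bigr)\sqrt{\beta K}+3\kappa HRDn .
\]
For the uniform grid with $B$ batches and constant $R$, this is $\cO\bigl(\kappa H\sqrt{d\beta K\log K}+\kappa dH(K/B)\log K\bigr)$.
\end{theorem}

The original bound has $(\log K)^2$ in the second term, because its proof sorts the batches into dyadic classes by the size of their error. We cut each batch at the moment its error passes $3\beta$, so a single scale suffices. The proof is in \S\ref{app:batch}.

\section{Conclusion}

For a decomposable loss, the statistic tested by a lazy optimistic algorithm obeys the two-sided comparison \eqref{eq:intro}. Given this comparison, the switching cost and the price of batching follow by counting how often an error of size $\beta$ fits into the eluder bound. We have not treated the $\ell_1$-type class of \citet{xiong2024}, which has its own likelihood-based algorithm.

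\newpage
\appendix
\centerline{\Large\textbf{Appendix}}

\section{Related Work}\label{app:related}

\paragraph{RL with General Function Approximation}
The confidence sets of Algorithm~\ref{alg}, and the route from optimism to regret, come from \citet{jin2021} and \citet{chen2022}. Such sets are usually analyzed with Freedman-type or Bernstein-type bounds; \citet{bakhtiari2026} give a recent treatment for general losses. For least squares, \citet{russo2013} instead bound the cross term between error and noise with a sub-Gaussian exponential martingale and a cover. \citet{osband2014} do so for vector-valued regression, and \citet{ayoub2020} for value-targeted regression. Inequality \eqref{eq:cross} below is this argument, used with both signs.

\paragraph{RL with Adaptivity Constraints}
In linear models one switches when a determinant doubles \citep{abbasi2011,gao2021,wang2021}. \citet{wang2021} also obtain a batch term with one logarithm for linear MDPs, and our count of bad batches is the analogue of their determinant argument. Beyond linear models, \citet{kong2021} and \citet{zhao2024} obtain low switching cost with other algorithms, under stronger completeness assumptions. The closest work is \citet{xiong2024}. We keep their plan of charging each switch to the eluder bound and, for batches, of applying that bound to a subsequence. \citet{he2024} carry their approach to average-reward MDPs. The switching bound there (Lemma~D.3) is again proved through a second-moment estimate and a cover. We know of no earlier simplification of the original proof.

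\section{Definition of Covering Number}\label{app:cover}

\begin{definition}[Covering Number]\label{def:cover}
Let $\cL$ consist of the functions $(f',\zeta,\eta)\mapsto\ell_{h,f'}(\zeta,\eta,f,g)$ with $(h,f,g)\in[H]\times\cF\times\cG$. Then $\cN_\cL(\rho)$ is the least size of a subset of $\cL$ that approximates every member of $\cL$ to within $\rho$ in the supremum norm.
\end{definition}

The supremum includes $f'$. \citet{xiong2024} display $f'$ as an index of the class, which suggests that each $f'$ may be approximated separately. Their proof, however, uses one element of the cover for all of $f^1,\dots,f^{k-1}$ at once, and Definition~\ref{def:cover} supplies that uniformity.

The two readings coincide when the loss does not involve $f'$. This is so in all their $\ell_2$-type examples except linear mixture MDPs. In that example the loss depends on $(f,g)$ only through a parameter in the unit ball of $\mathbb R^d$, and is $2$-Lipschitz in it uniformly in $f'$. So Definition~\ref{def:cover} gives the usual bound $\cN_\cL(1/K)\le H(1+4K)^d$.

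In general the separate reading makes the theorem false, as the next example shows. The example is not used in any proof.

\begin{example}
Let $H=1$, $K=m^4$ and $\delta=1/4$, with $m$ a large integer. The actions are $\star,0,1,\dots,m^2$. The rewards are $r(\star)=1/2$, $r(0)=1/4$ and $r(j)=0$ for $j\ge1$. The next state $\zeta$ is a uniform random sign. Let $\cF$ consist of the action-value functions
\[
f^*=r,\qquad f_0=r-\tfrac12\mathbf 1_\star,\qquad f_j=r+\mathbf 1_j\quad(1\le j\le m^2).
\]
Their greedy actions $a_f$ are $\star,0,j$, and their values are $1/2,1/4,1$. Let $\cG$ consist of $\cF$ and all $r+\sigma/m$, where $\sigma$ takes values in $\{-1,0,1\}$. Define
\[
\ell_{1,f'}(\zeta,\eta,f,g)=(g-r)(a_{f'})-\zeta\,\mathbf 1\{f=f^*\}.
\]
This loss is decomposable with $\cT\equiv f^*$ and $R=2$, and dominance holds with $\kappa=1$. In the conclusion of the eluder condition, each occurrence of an $f_j$ with $j\ge1$ contributes $1$, and the other hypotheses contribute $0$. The premise allows each such $f_j$ at most $\gamma+1$ occurrences, so the condition holds with $d=m^2$.

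As a function of $(\zeta,\eta)$ alone, every loss is $u$ or $u-\zeta$ with $u\in\{0,1,-1/2,\pm1/m\}$. The separate reading thus gives a covering number of at most $10$. Then $\beta=\cO(\log m)$, and the claimed regret is $\widetilde\cO(K^{3/4})$.

Take $m\ge t:=\lceil5\beta\rceil$. For $j\ge1$, $\Delta_1^k(f_j)$ is the number of times $f_j$ has been used. So the algorithm starts by using each of these hypotheses for a run of $t$ episodes. Let $Z_j$ be the sum of the signs observed in the run of $f_j$. Successive runs have independent sums, each nonzero with probability at least $1/2$. Hence, with probability at least $1/2$, at least $m^2/2$ of the $Z_j$ are nonzero. Choosing $\sigma(j)=\operatorname{sign}Z_j$ then gives, at $k=m^2t$,
\[
\Delta_1^k(f^*)\ge\sum_{j:Z_j\ne0}\Bigl(\frac{2|Z_j|}{m}-\frac{t}{m^2}\Bigr)\ge\frac m2>\beta .
\]
The confidence set becomes $\{f_0\}$, and $\Delta_1^k(f_0)$ stays at $0$ from then on. The action $\star$ is never played, so $\Reg(K)\ge K/4$ with probability at least $1/2>\delta$.
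\end{example}

\section{Proof of the Rare Policy Switch Problem}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

Hoeffding's lemma \citep{hoeffding1963} states that $\EE e^{\lambda(Y-\EE Y)}\le e^{\lambda^2b^2/2}$ for all real $\lambda$ whenever $|Y|\le b$. Let $(\cH_i)$ be a filtration, let $Y_i$ be $\cH_{i+1}$-measurable, and suppose $|Y_i|\le b_i$ with $b_i$ being $\cH_i$-measurable. Put $Z=\sum_{i\le k}(Y_i-\EE[Y_i\mid\cH_i])$. Conditioning on one term at a time gives $\EE\exp(\pm\lambda Z-\frac{\lambda^2}{2}\sum_{i\le k}b_i^2)\le1$. By Markov's inequality, for fixed $k$ and $\lambda>0$,
\begin{equation}\label{eq:tail}
|Z|\le\frac\lambda2\sum_{i\le k}b_i^2+\frac{2\iota}{\lambda}
\qquad\text{with probability at least }1-2e^{-2\iota}.
\end{equation}

Define the cumulative error of a hypothesis and the error of an episode by
\[
S_h^k(f)=\sum_{i\le k}\|\bar\ell_{h,f^i}(\eta_h^i,f,f)\|^2,
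\qquad
e_h^k=\|\bar\ell_{h,f^k}(\eta_h^k,f^k,f^k)\| .
\]
From the definitions,
\begin{equation}\label{eq:increment}
f^{a+1}=\dots=f^b=f\quad\Longrightarrow\quad\sum_{k=a+1}^b(e_h^k)^2=S_h^b(f)-S_h^a(f).
\end{equation}
The following lemma is proved in \S\ref{app:lemma}.

\begin{lemma}\label{lem:compare}
For any rule that chooses $f^k$ from the past, with probability at least $1-\delta/4$,
\[
|\Delta_h^k(f)-S_h^k(f)|\le\tfrac13\bigl(S_h^k(f)+\beta\bigr)
\qquad\text{for all }h\in[H],\ 0\le k\le K,\ f\in\cF .
\]
\end{lemma}

We work on this event. The inequality rearranges to $(3\Delta-\beta)/4\le S\le(3\Delta+\beta)/2$, so
\begin{equation}\label{eq:three}
\Delta\le\beta\ \Rightarrow\ S\le2\beta,\qquad
\Delta\le5\beta\ \Rightarrow\ S\le8\beta,\qquad
\Delta\ge5\beta\ \Rightarrow\ S\ge3\beta .
\end{equation}
The hypothesis $f^k$ either comes from a new confidence set or has just passed the test. In both cases $\Delta_h^{k-1}(f^k)\le5\beta$, and hence $S_h^{k-1}(f^k)\le8\beta$, for all $h$ and $k$. The eluder condition with $\gamma=8\beta\ge R^2$ gives
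\begin{equation}\label{eq:budget}
\sum_{k=1}^K(e_h^k)^2\le8\beta D\qquad\text{for every }h\in[H].
\end{equation}

\paragraph{Proof of Regret}
By \eqref{eq:zero}, $S_h^k(f^*)=0$, so $\Delta_h^k(f^*)\le\beta/3$. Thus $f^*$ lies in every confidence set, and $V_1^*(s_1)\le V_{1,f^k}(s_1)$. Let $Y_k=\sum_he_h^k$, and let $\cH_k$ be the history up to and including the choice of $f^k$ and $\pi^k$. Dominance gives $\Reg(K)\le\kappa\sum_k\EE[Y_k\mid\cH_k]$. By \eqref{eq:tail} with $b_k=HR$ and $\lambda=2\sqrt{\iota/K}/(HR)$, this sum exceeds $\sum_kY_k$ by at most $2HR\sqrt{\iota K}\le H\sqrt{\beta K}$. Therefore
\begin{equation}\label{eq:regret}
\Reg(K)\le\kappa\sum_{h=1}^H\sum_{k=1}^Ke_h^k+\kappa H\sqrt{\beta K}.
\end{equation}
By Cauchy--Schwarz and \eqref{eq:budget}, each inner sum is at most $\sqrt{8\beta DK}$, which proves the regret bound. The three events used fail with total probability at most $\delta/4+\delta/2+2e^{-2\iota}\le\delta$.

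\paragraph{Proof of Switch Cost}
Suppose an update follows episode $b$, and the previous update followed episode $a$ (take $a=0$ if there was none). One hypothesis $f$ is used in episodes $a+1,\dots,b$. At a step $h$ that triggers the update, $\Delta_h^a(f)\le\beta$ and $\Delta_h^b(f)\ge5\beta$. By \eqref{eq:increment} and \eqref{eq:three},
\[
\sum_{k=a+1}^b(e_h^k)^2=S_h^b(f)-S_h^a(f)\ge3\beta-2\beta=\beta .
\]
Different updates have disjoint intervals $(a,b]$, and the learner's policy changes only at an update. So \eqref{eq:budget} gives $\beta\,\Nsw(K)\le\sum_{h,k}(e_h^k)^2\le8\beta HD$. \qed

\section{Proof of the Batch Learning Problem}\label{app:batch}

\subsection{Proof of Theorem~\ref{thm:batch}}

The derivations of \eqref{eq:three} and \eqref{eq:regret} did not use the times of the updates. So both still hold, together, with probability at least $1-\delta$. Fix $h$ and let $I=\{k\in[K]:S_h^{k-1}(f^k)\le3\beta\}$. Take the subsequence $(f^k,\eta_h^k)_{k\in I}$ and extend it to length $K$ with copies of $(f^*,\eta_h^1)$. It satisfies the premise of the eluder condition with $\gamma=3\beta$, because deleting episodes only removes nonnegative terms and $f^*$ has zero error by \eqref{eq:zero}. Hence
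\[
\sum_{k\in I}(e_h^k)^2\le3\beta D .
\]
Consider a batch that is not contained in $I$. Say it starts with episode $a+1$, uses $f$, and first leaves $I$ at episode $b+1$. Then $S_h^a(f)\le2\beta$ by \eqref{eq:three}, while $S_h^b(f)>3\beta$. By \eqref{eq:increment}, the episodes $a+1,\dots,b$, which all lie in $I$, contribute more than $\beta$ to the last display. There are thus at most $3D$ such batches, and at most $3Dn$ episodes outside $I$. Using Cauchy--Schwarz on $I$ and $e_h^k\le R$ elsewhere,
\[
\sum_{k=1}^Ke_h^k\le\sqrt{3\beta DK}+3RDn .
\]
Substituting into \eqref{eq:regret} completes the proof. \qed

\section{Proof of the Lemma}\label{app:lemma}

\subsection{Proof of Lemma~\ref{lem:compare}}

The case $k=0$ is trivial, so fix $h\in[H]$ and $k\in[K]$. Let $\cH_i$ be the history up to and including $\eta_h^i$. For $\phi\in\cL$, split each sample into its conditional mean and its noise:
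\[
\phi(f^i,\zeta_h^i,\eta_h^i)=m_i+\xi_i,\qquad m_i=\EE_{\zeta\sim\PP_h(\cdot\mid\eta_h^i)}\,\phi(f^i,\zeta,\eta_h^i).
\]
Then $m_i$ is $\cH_i$-measurable and $\EE[\xi_i\mid\cH_i]=0$. Put
\[
A=\sum_{i\le k}\|m_i\|^2,\qquad W=2\sum_{i\le k}\langle m_i,\xi_i\rangle .
\]
Apply \eqref{eq:tail} to $Y_i=2\langle m_i,m_i+\xi_i\rangle$, with $b_i=2R\|m_i\|$ and $\lambda=1/(6R^2)$. It gives $|W|\le A/3+12R^2\iota$. By a union bound, this holds for all $h$, all $k$ and all $\phi$ in a smallest $1/K$-cover of $\cL$, except with probability $2HK\cN_\cL(1/K)e^{-2\iota}\le2\delta^2/K^3\le\delta/4$.

Moving $\phi$ by at most $1/K$ moves $m_i$ by at most $1/K$ and $\xi_i$ by at most $2/K$. Since $\|m_i\|\le R$ and $\|\xi_i\|\le2R$, it changes $W$ by at most $8R$ and $A$ by at most $2R$. So on the same event, for all $h$, $k$ and $\phi\in\cL$,
\begin{equation}\label{eq:cross}
|W|\le A/3+12R^2\iota+9R\le A/3+\beta/6 .
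\end{equation}

Now fix $f\in\cF$, and write $A_g,W_g$ for these quantities when $\phi$ is the loss indexed by $(h,f,g)$. Then $A_f=S_h^k(f)$, and expanding the square gives
\[
L_h^k(f,g)=A_g+W_g+\sum_{i\le k}\|\xi_i\|^2 .
\]
By \eqref{eq:dlf}, the last sum does not depend on $g$. It cancels in $\Delta_h^k(f)$ and leaves
\[
\Delta_h^k(f)-S_h^k(f)=W_f-\inf_{g\in\cG}(A_g+W_g).
\]
The infimum is at least $-\beta/6$ by \eqref{eq:cross}. It is at most $0$, because every $m_i$ vanishes at $g=\cT f$ by \eqref{eq:zero}. Finally, $|W_f|\le S_h^k(f)/3+\beta/6$ by \eqref{eq:cross}. Adding the two bounds proves the lemma. \qed

\end{document}
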